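# A Uniqueness Theorem for Exact Velocity-Difference Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Inversion-free editors such as FlowEdit noise the source along a reference path and turn the difference between two prompts' velocities into an edit. We determine which paths and updates produce the target distribution. We assume exact velocity fields, a reference drawn without consulting the models, and a causal, locally Lipschitz update of linear growth. The reference may be non-Gaussian and averaged over many draws, the update may be nonlinear and have memory, and both may depend on the source. In every dimension, and up to null sets, only one such editor is exact: a single forward diffusion path with the continuous posterior update, started from pure noise. Exactness on Gaussian targets and nearly Gaussian sources already forces this choice.

We also measure what FlowEdit delivers in its small-step limit. To first order around a standard Gaussian source, it performs the fraction $n/(2n-1)$ of an edit of Hermite degree $n$. It ignores every sufficiently small reweighting of a finitely supported source. Exactness has its own cost: in a one-dimensional example where inversion has mean squared displacement $O(\delta^2)$, the exact editor has $\Omega(\delta)$.

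## 1 Introduction

An editor receives a sample from the source prompt's distribution and should return a nearby sample from the target prompt's distribution. With exact models, ODE inversion returns the correct distribution. Inversion-free methods replace the inverted trajectory by directly noised copies of the source, so their designer must choose a law for the noise and a rule for accumulating the edit.

Jiang et al. [1] isolate these two choices. They show that a forward diffusion path with its posterior update reaches the target law as the start approaches pure noise. They also find experimentally that this configuration disturbs the background more than FlowEdit [2], which uses fresh noise and Euler steps. Their analysis of fresh noise stops before the clean endpoint and leaves its output law open. One might hope that a better path or a better update would keep the target law and disturb less. We therefore ask: *Which reference paths and update rules give the target distribution?*

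We answer this for editors driven by the velocity difference along a model-independent reference. Under mild regularity of the update, the forward path with the posterior update is the only exact editor (Theorem 1). No such update, even a nonlinear one, makes fresh noise exact. The proof places the source far in the tail of a Gaussian target. There the leading order of the output law determines the update, and the next order determines the whole law of the reference path.

We then analyze the standard editors at the clean endpoint. For small edits of a Gaussian source, and references with the usual marginals, the update alone decides how much of the edit is delivered. The path decides how much seed noise comes with it (Theorem 2). Two further results describe FlowEdit on non-Gaussian sources and the cost of exactness.

## 2 Related Work

FlowEdit [2] combines fresh noise with Euler steps, and edit-friendly DDPM inversion [3] combines fresh noise with posterior steps. CycleDiffusion [4], Nie et al. [5] and Sync-SDE [6] reuse the noise of a source diffusion path. The exactness of that construction is known [1, 6], and it also underlies joint stochastic localization [10]. Our contribution is the converse. Later work modifies the reference noise [7] or adds corrections to the update [8, 9], which motivates studying a whole class at once.

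Cont and Lim [11] characterize bicausal transports between two given diffusion laws, and Sync-SDE uses their description. There, both path laws are prescribed. We prescribe only the law of the output and deduce the law of the path. Matching the joint laws at a bounded number of times would not suffice: for every $k$, some non-Brownian process has the $k$-time marginals of Brownian motion [12]. Our tail argument uses the classical device of exponential tilting.

## 3 Preliminaries

**Flow matching.** For $x\sim p$ on $\mathbb R^d$ and an independent standard Gaussian $\varepsilon$, let $z_t=(1-t)x+t\varepsilon$. Thus $t=1$ is pure noise. Models are exact throughout:
$$\hat x_p(z,t)=\mathbb E[x\mid z_t=z],\qquad v_p(z,t)=\frac{z-\hat x_p(z,t)}{t}.$$
The source is $X\sim p$, the target law is $q$, and the seed $\omega$ is independent of $X$.

**Velocity-difference editors.** An *editor* assigns two objects to each pair $(x,\omega)$. Neither may depend on $p$ or $q$.

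- The *reference* is a family $(\rho_t)_{0<t\le1}$ of probability measures on $\mathbb R^d$. It describes the noise over which velocities are averaged at time $t$. A single noise path corresponds to point masses. No moment or marginal condition is imposed.
- The *update* $\mathcal U$ maps bounded Borel functions $A:(0,1]\to\mathbb R^d$ to Borel functions on $[0,1]$. For some finite measure $\nu$ and constants $C,C_M$,
$$|\mathcal U_t[A]|\le C+\int_{(t,1]}|A|\,d\nu,\qquad |\mathcal U_t[A]-\mathcal U_t[A']|\le C_M\int_{(t,1]}|A-A'|\,d\nu. \tag{1}$$
The second bound is required when $\sup|A|$ and $\sup|A'|$ are at most $M$. The measure and constants may depend on $(x,\omega)$.

Both objects are assumed jointly measurable. The displacement $D$ and the output $Y$ are defined by
$$A_t=\int\Big[v_q\big((1-t)X+\xi+D_t,\,t\big)-v_p\big((1-t)X+\xi,\,t\big)\Big]\rho_t(d\xi),\qquad D_t=\mathcal U_t[A],\qquad Y=X+D_0. \tag{2}$$

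**Examples.** *Fresh noise* is $\rho_t=\mathcal N(0,t^2I)$, the small-step limit of independent resampling [1]. The *forward path* is
$$\rho_t=\delta_{(1-t)W(s_t)},\qquad s_t=\frac{t^2}{(1-t)^2}, \tag{3}$$
where $W$ is a standard Brownian motion. The small-step limits of the Euler and posterior updates are
$$\mathcal U^{\rm Euler}_t[A]=-\int_t^1A_u\,du,\qquad \mathcal U^*_t[A]=-\frac{2}{1-t}\int_t^1(1-u)A_u\,du. \tag{4}$$
By *FlowEdit* we mean fresh noise with $\mathcal U^{\rm Euler}$.

The class also contains finite-step schemes, for which $\nu$ is atomic. It contains late and per-token starts, frozen or correlated noise, momentum, clipping, and soft masks that gate the update using past velocity differences. It contains the regional coupling of [1] when the region is chosen without the prompts and source anchoring is omitted.

**Exactness.** Let $C_b^\infty$ be the bounded smooth functions with bounded derivatives of all orders. A *test law of scale* $a>0$ has a density proportional to
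$$\exp\Big(-\frac{|x-m|^2}{2a}+F(x-m)\Big),\qquad m\in\mathbb R^d,\quad F\in C_b^\infty. \tag{5}$$
For two test laws of the same scale, (2) has a unique bounded solution (Lemma 1). An editor is *exact* if $Y\sim q$ for every such pair.

## 4 Analyzing Velocity-Difference Editors

> **Question.** Can a different reference path, paired with a suitably designed update, reach the target law?

### 4.1 Which editors are exact?

**Theorem 1 (Uniqueness).** *Fix $d\ge1$ and $\eta>0$. For an editor as in Section 3, the following are equivalent.*

*(i) The editor is exact.*

*(ii) The output has law $q$ whenever $q=\mathcal N(m,aI)$ and $p$ has the form (5) with the same $m,a$ and $\sup\|\nabla^2F\|\le\eta/a$.*

*(iii) For almost every $x$, there is a standard Brownian motion $W$ on the seed space such that, almost surely:*

- *the reference equals (3) for almost every $t$;*
- *for every bounded Borel $A$, $\mathcal U_t[A]=\mathcal U^*_t[A]$ at $t=0$ and for almost every $t$.*

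The proof is in Supp. A. An exact editor therefore starts every token at pure noise and uses one noise path, whose law does not depend on the source.

**Why the output law reveals the path.** Put the source at distance $L$ from the mean of a Gaussian target. As $t$ decreases, the clean estimate travels along the segment joining the two points. A perturbation of the source density near one point of this segment is felt only near one time. A slowly varying perturbation thus feeds a nearly deterministic signal of our choice into the update.

The target's log-density has slope of order $L$ at the source. Any discrepancy in the response to the signal is therefore exponentially visible, and this fixes the update. The reference noise moves the output by order $1/L$. The same slope magnifies this to order one and exposes the Laplace functional of the noise.

A small error on one token becomes a large error on many tokens.

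**Corollary 1 (Many tokens).** *Suppose an editor violates (iii). There are a pair $p,q$ as in (ii) and $c>0$ such that running the editor independently on $n$ tokens, from $p^{\otimes n}$ to $q^{\otimes n}$, gives total variation error at least $1-e^{-cn}$.*

*Proof.* By Theorem 1, some such pair has an output law different from $q$. The Hellinger affinity of these two laws is less than one. Affinity is multiplicative over products and bounds $1-\mathrm{TV}$ from above. ∎

### 4.2 How much of an edit is delivered?

Consider small edits $q_\delta\propto e^{\delta h}p$ with $h\in C_b^\infty$. For $p=\mathcal N(0,I)$, let $h^{(n)}$ be the degree-$n$ Hermite component of $h$. Degree one changes the mean, degree two changes the covariance, and higher degrees describe finer structure. The displacement field of least norm that produces the edit to first order is $\sum_{n\ge1}\nabla h^{(n)}/n$.

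**Theorem 2 (Response to small edits).** *Let $p=\mathcal N(0,I)$, and suppose that $\mathbb E_\omega\rho_t=\mathcal N(0,t^2I)$ for all $x,t$. With either update in (4), $Y=X+\delta\dot D+O(\delta^2)$. For $\varphi\in C_b^\infty$,*
$$\mathbb E[\dot D\mid X]=\sum_{n\ge1}\alpha_n\frac{\nabla h^{(n)}(X)}{n},\qquad \frac{d}{d\delta}\Big|_{0}\mathbb E\varphi(Y)=\sum_{n\ge1}\alpha_n\,\mathbb E_p[\varphi h^{(n)}].$$
*Here $\alpha_n=n/(2n-1)$ for the Euler update and $\alpha_n=1$ for the posterior update. For the three configurations below, $\mathbb E|\dot D|^2=\sum_n\beta_n\,\mathbb E_p|\nabla h^{(n)}/n|^2$.*

| Reference | Update | Delivered fraction $\alpha_n$ | Relative squared displacement $\beta_n$ |
|---|---|---|---|
| Fresh | Euler | $n/(2n-1)$ | $n^2/(2n-1)^2$ |
| Fresh | Posterior | $1$ | $1$ |
| Forward | Posterior | $1$ | $2n/(n+1)$ |

In this regime, FlowEdit moves less than optimal transport because it stops short. Fresh noise with the posterior update is optimal to first order, although Theorem 1 shows that it is not exact. The forward path approaches twice the optimal squared displacement on fine edits. The ablation in [1] ranks these three configurations in the same order by background error.

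The shortfall of FlowEdit persists beyond Gaussian sources.

**Proposition 1 (FlowEdit at the clean endpoint).**

*(a) Let $p$ be any test law and $h(x)=\cos\langle\kappa,x\rangle$. FlowEdit satisfies*
$$\lim_{|\kappa|\to\infty}\frac{\frac{d}{d\delta}\big|_0\,\mathbb E\,h(Y)}{\frac{d}{d\delta}\big|_0\,\mathbb E_{q_\delta}h}=\frac12 .$$

*(b) Let $p$ have finite support. There is $\delta_0(p)>0$ with the following property. If $q$ has the same support and $\max|\log(q/p)|\le\delta_0$, then FlowEdit's displacement tends to $0$ as $t\downarrow0$ for every source in the support.*

In (b), any method with output law $q$ must change the source with probability at least $\mathrm{TV}(p,q)$. For finite supports, this carries the comparison in [1] to the clean endpoint.

### 4.3 What does exactness cost?

The exact editor can move a source to another mode even when no mass needs to change mode. Lemma 2 defines this editor on compactly supported laws as well.

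**Proposition 2 (Cost of exactness).** *Let $p$ be uniform on $[-2,-1]\cup[1,2]$, and let $q$ be its dilation by $e^{1/n}$ for an integer $n\ge1$. ODE inversion gives $\mathbb E|Y-X|^2=O(n^{-2})$. The forward path with the posterior update gives $\mathbb E|Y-X|^2\ge c/n$ for a constant $c>0$.*

Theorem 2 and both propositions are proved in Supp. B.

> **Takeaways.**
> - In the class of Section 3, exactness determines the start time, the reference path and the update.
> - FlowEdit delivers half of a small, very fine edit of a test law, and none of a small reweighting of atoms.
> - The only exact editor can preserve the source worse than inversion by an unbounded factor.

## 5 Conclusion and limitations

Within the class studied here, redesigning the reference or the update cannot improve preservation while keeping exactness. An improvement must give up the exact target law or leave the class.

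The class excludes references that react to the models, as in inversion or attention-driven switching of the noise. It excludes updates that use the two velocities separately, such as the noise gates of [1], which give other exact editors. Hard thresholds, shared attention features and guidance are also outside it. Theorem 1 is qualitative: it gives no uniform lower bound on the error of an inexact editor.

## References

1. X. Jiang, A. Comas, L. Lu, et al. UltraEdit: Text-guided editing with adaptive coupling. arXiv:2611.35262.
2. V. Kulikov, M. Kleiner, I. Huberman-Spiegelglas, T. Michaeli. FlowEdit: Inversion-free text-based editing using pre-trained flow models. ICCV, 2025.
3. I. Huberman-Spiegelglas, V. Kulikov, T. Michaeli. An edit friendly DDPM noise space: Inversion and manipulations. CVPR, 2024.
4. C. H. Wu, F. De la Torre. A latent space of stochastic diffusion models for zero-shot image editing and guidance. ICCV, 2023.
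5. S. Nie et al. The blessing of randomness: SDE beats ODE in general diffusion-based image editing. ICLR, 2024.
6. J. Zhang, C. Scott. Semantic editing with coupled stochastic differential equations. arXiv:2509.24223.
7. L. Jiang et al. SNR-Edit: Structure-aware noise rectification for inversion-free flow-based editing. arXiv:2601.19180.
8. On exact editing of flow-based diffusion models. arXiv:2512.24015.
9. S. Lee et al. FCEdit: Frequency-calibrated endpoint correction for source-consistent inversion-free flow editing. arXiv:2611.37258.
10. T. Alberts, Y. Xu, Q. Ye. Joint stochastic localization and applications. arXiv:2505.13410.
11. R. Cont, F. R. Lim. Causal transport on path space. Preprint, 2024.
12. H. Föllmer, C.-T. Wu, M. Yor. On weak Brownian motions of arbitrary order. Ann. Inst. H. Poincaré Probab. Statist. 36, 2000.
13. R. Liptser, A. Shiryaev. *Statistics of Random Processes I*, Chapter 7. Springer.

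---

# Supplementary Material

## A Proof of Theorem 1

**Notation.** We write $\zeta$ for an independent standard Gaussian vector. For a scale $a$, set
$$\sigma_t^2=a(1-t)^2+t^2,\qquad \lambda_t=\frac{\dot\sigma_t}{\sigma_t},\qquad b_t=\frac{at}{\sigma_t^2},\qquad c_t=\frac{a(1-t)}{\sigma_t^2},\qquad r_t=(1-t)c_t=\frac a{a+s_t}.$$
These functions are bounded on $[0,1]$. The function $r_t$ decreases strictly from $1$ to $0$, and $2b_tc_t=-a\dot r_t$.

For the law (5), put
$$F_t(y)=\log\mathbb E\exp F\big(y+\sqrt{a(1-r_t)}\,\zeta\big).$$
Every derivative of $F_t$ is bounded uniformly in $t$. Completing the square in the posterior gives
$$v_p(z,t)=-m+\lambda_t\tilde z-b_t\nabla F_t(c_t\tilde z),\qquad \tilde z=z-(1-t)m. \tag{6}$$

### A.1 Existence and sufficiency

**Lemma 1.** *For test laws of the same scale, (2) has a unique bounded solution. The same holds for*
$$A_t=\lambda_tD_t+g_t,\qquad D=\mathcal U[A], \tag{7}$$
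*for any bounded Borel $g$ on $(0,1]$. The endpoint $\mathcal C_a[g]:=D_0$ of (7) is continuous under bounded pointwise convergence of $g$.*

*Proof.* By (6), in both systems $A_t$ is a Lipschitz function of $D_t$ that is bounded at $D_t=0$, uniformly in $t$. The set $\{t_1<\dots<t_j\}$ has $\nu^{\otimes j}$-measure at most $\nu((0,1])^j/j!$.

Iterating the first inequality in (1) therefore bounds the Picard iterates uniformly. Iterating the second gives convergence and uniqueness. It also gives $|\mathcal C_a[g]-\mathcal C_a[g']|\le C'\int|g-g'|\,d\nu$ on bounded sets of forcings. Dominated convergence completes the proof. ∎

The next lemma is the known direction [1, 6]. We include the short argument for a start at pure noise.

**Lemma 2.** *Let $p,q$ be test laws of the same scale, or two compactly supported laws. In the latter case, solve (2) on $(0,1]$ and define $D_0$ as the limit. For the forward path with $\mathcal U^*$, the output has law $q$.*

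*Proof.* Put $\gamma=1/s_t$ and $O_\gamma=\gamma X+\gamma W(1/\gamma)$. The last term is a Brownian motion in $\gamma$. Let $M_p(o,\gamma)$ be the mean of $p$ tilted by $\exp(\langle o,x\rangle-\gamma|x|^2/2)$. The source's clean estimate is $M_p(O_\gamma,\gamma)=\mathbb E[X\mid O_u,\,u\le\gamma]$. By the innovation theorem [13],
$$B_\gamma=O_\gamma-\int_0^\gamma M_p(O_u,u)\,du$$
is a standard Brownian motion.

Let $\tilde O_\gamma=O_\gamma+(1-t)D_t/t^2$. The target's clean estimate is $M_q(\tilde O_\gamma,\gamma)$, so $tA_t=D_t-(M_q-M_p)$. By (4), $\frac d{dt}[(1-t)D_t]=2(1-t)A_t$. Together these give
$$\tilde O_\gamma=\int_0^\gamma M_q(\tilde O_u,u)\,du+B_\gamma. \tag{8}$$
The Jacobian of $M_q$ is a tilted covariance, which is bounded in both cases. So (8) has a unique strong solution. By the innovation theorem for $q$, its law is that of $\gamma X'$ plus an independent Brownian motion, with $X'\sim q$. Hence $Y=\lim_{\gamma\to\infty}\tilde O_\gamma/\gamma$ has law $q$. ∎

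We denote this limit by $\Psi_q(B)$. The same argument gives $X=\Psi_p(B)$.

Under (iii), the solution of (2) agrees with that of Lemma 2 at $t=0$ and for almost every $t$. Test laws have densities, so exceptional values of $x$ do not matter. This proves (iii)⇒(i). The implication (i)⇒(ii) is immediate.

### A.2 Necessity

Assume (ii). A star marks quantities belonging to the forward path with the posterior update.

For a pair as in (ii), formula (6) turns (2) into (7) with forcing
$$g_t=b_t\int\nabla F_t\big(r_t(x-m)+c_t\xi\big)\,\rho_t(d\xi). \tag{9}$$
Thus $Y=x+\mathcal C_a[g]$. The functional $\mathcal C_a$ may depend on $(x,\omega)$, but it does not depend on $m$ or $F$.

If $D=\mathcal U^*[A]$, then $\frac d{dt}(c_tD_t)=2c_t(A_t-\lambda_tD_t)$. Since $c_0=1$ and $c_1=0$,
$$\mathcal C_a^*[g]=-\int_0^12c_tg_t\,dt. \tag{10}$$

**Distant sources.** Fix a unit vector $e$ and a polynomial $K:\mathbb R\to\mathbb R^d$. There is $G\in C_c^\infty(\mathbb R^d)$ with
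$$\nabla G(re)=K(r),\qquad 0\le r\le1.$$
Indeed, in coordinates with $e=e_1$, take $\int_0^{y_1}K_1+\sum_{i\ge2}K_i(y_1)y_i$ and cut it off away from the segment. For large $L$, set
$$m=-Le,\qquad F(y)=L\,G(y/L). \tag{11}$$
Since $\nabla^2F=O(1/L)$, condition (ii) applies to this pair. Uniformly in $t$ and $y$,
$$\nabla F_t(y)=\nabla G(y/L)+O(1/L),\qquad L\nabla^2F_t(y)=\nabla^2G(y/L)+O(1/L). \tag{12}$$

To verify (12), let $y'=y+\sqrt{a(1-r_t)}\,\zeta$ and tilt the law of $\zeta$ by $e^{F(y')}$. Under the tilted law,
$$\nabla F_t(y)=\mathbb E\nabla F(y'),\qquad \nabla^2F_t(y)=\mathbb E\nabla^2F(y')+\operatorname{Cov}(\nabla F(y')).$$
The Lipschitz constant of $F$ does not depend on $L$, so the tilt has density at most $Ce^{C|\zeta|}$. Replacing $y'$ by $y$ changes $\nabla F$ and $L\nabla^2F$ by at most $C|\zeta|/L$. In particular the covariance is $O(L^{-2})$, and (12) follows.

**Step 1: the response to every forcing.** Apply (ii) to the pair (11) and the function $\varphi(y)=\exp(L\langle e,y\rangle/a)$. Let $\pi_a=\mathcal N(0,aI)$ and $Z_L=\int e^F d\pi_a$. After dividing by $e^{-L^2/2a}$, the identity $\mathbb E\varphi(Y)=\int\varphi\,dq$ reads
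$$\int\mathbb E_\omega\exp\Big(F(x+Le)-\log Z_L+\frac La\langle e,\mathcal C_a[g^L]\rangle\Big)\,\pi_a(dx)=1, \tag{13}$$
where $g^L$ is the forcing (9).

Fix $(x,\omega)$. By (12) and dominated convergence in $\xi$, the forcing $g^L_t$ converges boundedly and pointwise to $g^K_t:=b_tK(r_t)$. Also $F(x+Le)=LG(e)+O(|x|)$ and $\log Z_L=LG(0)+O(1)$. Finally,
$$G(e)-G(0)=\int_0^1\langle e,K(r)\rangle\,dr=-\frac1a\langle e,\mathcal C_a^*[g^K]\rangle .$$
By Lemma 1, the exponent in (13), divided by $L$, converges to
$$\frac1a\big\langle e,\ \mathcal C_a[g^K]-\mathcal C^*_a[g^K]\big\rangle .$$
If this limit were positive on a set of positive measure, Fatou's lemma would contradict (13). The forcing $g^K$ does not depend on $e$. Taking $e=\pm e_1,\dots,\pm e_d$ therefore gives $\mathcal C_a[g^K]=\mathcal C_a^*[g^K]$ almost everywhere.

Outside one null set of $(x,\omega)$, this holds for all rational $a$ and all $K$ with rational coefficients. The set of forcings on which the two functionals agree is closed under bounded pointwise limits. It thus contains $b_tf(t)$ for continuous $f$, and then for bounded Borel $f$. Since $b_t>0$ for $t>0$, it contains every bounded Borel function that vanishes near $0$. One more limit gives
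$$\mathcal C_a[g]=\mathcal C^*_a[g]\quad\text{for all bounded Borel }g\text{ and all rational }a>0. \tag{14}$$

**Step 2: the update.** Fix $(x,\omega)$ satisfying (14), and fix a bounded Borel $A$. The pair $(A,\mathcal U[A])$ solves (7) with $g=A-\lambda\,\mathcal U[A]$. Hence
$$\mathcal U_0[A]=-\int_0^12c_t\big(A_t-\lambda_t\mathcal U_t[A]\big)\,dt .$$
The same identity holds for $\mathcal U^*$. So the bounded function $H_t=\mathcal U_t[A]-\mathcal U_t^*[A]$, which does not depend on $a$, satisfies
$$H_0=\int_0^12c_t\lambda_tH_t\,dt,\qquad\text{where}\quad 2c_t\lambda_t=-\frac{\dot r_t}{1-t}-\frac{2r_t}{(1-t)^2}.$$

Let $P_t=H_0+\int_0^t2H_u(1-u)^{-2}du$. Then $P_t=O(1/(1-t))$, so $P_tr_t\to0$ as $t\uparrow1$. Integration by parts gives
$$\int_0^1\Big(\frac{H_t}{1-t}-P_t\Big)\dot r_t\,dt=0 .$$
Write the bracket as $Q(s_t)$. Then $Q(s)=O(1+\sqrt s)$ and $\int_0^\infty Q(s)(a+s)^{-2}ds=0$. By continuity, this holds for all $a>0$.

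Now $(a+s)^{-2}=\int_0^\infty ye^{-ya}e^{-ys}dy$. Applying uniqueness of the Laplace transform twice gives $Q=0$ almost everywhere. Therefore $\dot P_t=2P_t/(1-t)$, so $P_t=H_0/(1-t)^2$ and $H_t=H_0/(1-t)$ almost everywhere. Since $H$ is bounded, $H_0=0$. This proves the assertion about the update.

**Step 3: the one-time marginals.** From now on take $a=1$ and use $r=r_t$ as the time variable. Write $F_r$ for $F_t$, and let $\mu_r$ be the image of $\rho_t$ under $\xi\mapsto R=c_t\xi$. For the forward path, $\mu_r^*$ is the point mass at
$$R_r^*=rW\big((1-r)/r\big),$$
which is a standard Brownian bridge. By (9), (10) and (14), both editors obey the formula
$$Y=x-\int_0^1\!\!\int\nabla F_r\big(r(x-m)+R\big)\,\mu_r(dR)\,dr, \tag{15}$$
each with its own $\mu$.

Take $F=\delta h$ with $h\in C_b^\infty$ and $\delta$ small. Then $\nabla F_r=\delta\nabla h_r+O(\delta^2)$ uniformly, where $h_r=h*\mathcal N(0,(1-r)I)$. For $\varphi\in C_c^\infty$, differentiate $\mathbb E\varphi(Y)=\int\varphi\,dq$ at $\delta=0$. This gives
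$$\operatorname{Cov}_q\big(\varphi,h(\cdot-m)\big)=\int\langle\nabla\varphi,V\rangle\,dq,\qquad V(x)=\mathbb E_\omega\int_0^1\!\!\int\nabla h_r\big(r(x-m)+R\big)\,\mu_r(dR)\,dr .$$
The starred editor satisfies the same identity by Lemma 2. Thus $\operatorname{div}\big(q(V-V^*)\big)=0$ in the sense of distributions.

By linearity we may take $h(y)=e^{i\langle\kappa,y\rangle}$ with $\kappa\ne0$. Let $\chi^x_r$ be the characteristic function of $\mathbb E_\omega\mu_r$ at source $x$. Then $V-V^*=i\kappa\,u$, where
$$u(x)=\int_0^1e^{ir\langle\kappa,x-m\rangle}\,e^{-(1-r)|\kappa|^2/2}\Big(\chi^x_r(\kappa)-e^{-r(1-r)|\kappa|^2/2}\Big)dr .$$
The integrable function $qu$ has zero derivative in direction $\kappa$. Hence $u=0$ almost everywhere.

For almost every $x$, this holds for all rational $\kappa\neq0$ and $m$, and by continuity for all $m$. As $\langle\kappa,m\rangle$ varies, $u(x)$ is a Fourier transform in $r$. The bracket therefore vanishes for almost every $r$. By continuity in $\kappa$,
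$$\mathbb E_\omega\mu_r=\mathcal N\big(0,r(1-r)I\big)\quad\text{for almost every }(x,r). \tag{16}$$

**Step 4: the joint law.** Define
$$\bar R_r=\int R\,\mu_r(dR),\qquad S=\int_0^1\!\!\int|R|\,\mu_r(dR)\,dr .$$
By (16) and Jensen's inequality, $\mathbb E_\omega e^{CS}$ is bounded for each $C$, uniformly over almost every $x$.

Return to the pair (11). Let $y_L=\int_0^1\nabla F_r(rLe)\,dr$, a vector that is the same for both editors. Formula (15) becomes $Y=x-y_L-\Theta_L/L$, where
$$\Theta_L=L\int_0^1\!\!\int\big[\nabla F_r(rLe+rx+R)-\nabla F_r(rLe)\big]\mu_r(dR)\,dr .$$
By (12), $|\Theta_L|\le C(|x|+S)$. Since $\nabla^2G(re)e=K'(r)$, dominated convergence gives
$$\langle e,\Theta_L\rangle\longrightarrow\int_0^1\langle K'(r),\,rx+\bar R_r\rangle\,dr .$$

Both editors have output law $q$. They therefore give the same expectation to $e^{L\langle e,Y\rangle}\psi(Y+y_L)$ for every bounded continuous $\psi$. After cancelling common constants, the quantity
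$$\int e^{F(x+Le)-F(Le)}\ \mathbb E_\omega\Big[e^{-\langle e,\Theta_L\rangle}\,\psi(x-\Theta_L/L)\Big]\,\pi_1(dx)$$
is the same for both. The integrand is dominated by $Ce^{C(|x|+S)}$. Letting $L\to\infty$ gives
$$\int\psi(x)\,e^{\langle\ell,x\rangle}\Big(\mathbb E_\omega e^{-\int_0^1\langle K',\bar R\rangle dr}-\mathbb E\,e^{-\int_0^1\langle K',R^*\rangle dr}\Big)\pi_1(dx)=0,\qquad \ell=\int_0^1K(r)\,dr .$$
Since $\psi$ is arbitrary, the bracket vanishes for almost every $x$. This holds simultaneously for all rational polynomials $K$, and by continuity for all polynomials.

The pairings of $\bar R$ with polynomials thus have the same joint Laplace transforms as those of $R^*$. Polynomials are dense in $L^2([0,1];\mathbb R^d)$, and $\bar R$ lies in this space by (16). Hence, for almost every $x$, the process $\bar R$ agrees almost everywhere in $r$ with a standard Brownian bridge.

Finally, (16) gives
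$$\mathbb E_\omega\int_0^1\!\!\int|R-\bar R_r|^2\,\mu_r(dR)\,dr=\frac d6-\frac d6=0 .$$
So $\mu_r=\delta_{\bar R_r}$ for almost every $r$, almost surely. Undoing the change of variables gives (3). This proves (iii) and completes the proof of Theorem 1. ∎

## B Proofs for Sections 4.2 and 4.3

### B.1 Proof of Theorem 2

Take $a=1$ and $m=0$, with $\mu_r$ and $h_r$ as in Step 3. By (6) and Grönwall's inequality, $D=O(\delta)$. Therefore $A_t=\lambda_tD_t+g_t$, where, uniformly,
$$g_t=-\delta\,b_t\int\nabla h_{r}(rX+R)\,\mu_r(dR)+O(\delta^2),\qquad r=r_t .$$
For the Euler update, $\frac d{dt}(D_t/\sigma_t)=g_t/\sigma_t$ and $b_t/\sigma_t=-\dot r_t/(2\sqrt{r_t})$. For the posterior update, use (10). In both cases,
$$\dot D=\int_0^1\theta r^{\theta-1}\int\nabla h_r(rX+R)\,\mu_r(dR)\,dr, \tag{17}$$
with $\theta=1/2$ for Euler and $\theta=1$ for the posterior update.

By assumption, $\mathbb E_\omega\mu_r=\mathcal N(0,r(1-r)I)$. Mehler's formula gives the seed average of the inner integral:
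$$\mathbb E_\zeta\nabla h\big(rX+\sqrt{1-r^2}\,\zeta\big)=\sum_{n\ge1}r^{n-1}\nabla h^{(n)}(X).$$
Integrating in $r$ yields $\alpha_n=n\theta/(n-1+\theta)$. The formula for $\varphi$ follows from $\mathbb E_p\langle\nabla\varphi,\nabla h^{(n)}\rangle=n\,\mathbb E_p[\varphi h^{(n)}]$.

With fresh noise, $\dot D$ is a function of $X$, so $\beta_n=\alpha_n^2$. With the forward path, $\tilde B_r=rX+R^*_r$ is a standard Brownian motion on $[0,1]$. The process $\nabla h_r(\tilde B_r)$ is a martingale with second moment $\sum_nr^{n-1}\mathbb E_p|\nabla h^{(n)}|^2$. By (17),
$$\beta_n=n^2\int_0^1\!\!\int_0^1\min(r,r')^{n-1}\,dr\,dr'=\frac{2n}{n+1}.\qquad∎$$

### B.2 Proof of Proposition 1

**(a)** A translation only changes the phase of $h$, which plays no role below, so take $m=0$. Linearizing (2) and (6) in $\delta$ gives
$$\dot D=\int_0^1w_t\,b_t\,\mathbb E_\zeta\nabla\tilde h_t(r_tX+c_tt\zeta)\,dt .$$
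Here $w_t=I+O(t)$ is the propagator of a linear ODE whose coefficients are bounded and do not depend on $h$. With $\varsigma_t=\sqrt{a(1-r_t)}$,
$$\tilde h_t(y)=\operatorname{Re}\big(e^{i\langle\kappa,y\rangle}J_t(y)\big),\qquad J_t(y)=\frac{\mathbb E\big[e^{i\varsigma_t\langle\kappa,\zeta\rangle}e^{F(y+\varsigma_t\zeta)}\big]}{\mathbb E\,e^{F(y+\varsigma_t\zeta)}} .$$
Since $\varsigma_t$ is comparable to $t$, integration by parts in $\zeta$ gives $|J_t|+|\nabla J_t|\le C(1+t|\kappa|)^{-4}$.

Substitute $t=u/|\kappa|$ and let $|\kappa|\to\infty$. For fixed $u$:

- $|\kappa|b_t\to u$ and $|\kappa|(1-r_t)\to0$;
- $J_t\to e^{-u^2/2}$ uniformly;
- $\mathbb E\,e^{ic_tt\langle\kappa,\zeta\rangle}\to e^{-u^2/2}$.

By dominated convergence, $|\kappa|\dot D$ is bounded, and for each $X$,
$$|\kappa|\dot D+\frac{\kappa}{|\kappa|}\sin\langle\kappa,X\rangle\int_0^\infty ue^{-u^2}du\longrightarrow0 .$$
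The numerator in (a) is thus $\mathbb E\langle\nabla h(X),\dot D\rangle=\frac12\mathbb E\sin^2\langle\kappa,X\rangle+o(1)$. The denominator is $\operatorname{Var}_p(h)$. By the Riemann–Lebesgue lemma, they tend to $1/4$ and $1/2$.

**(b)** Fix an atom $x$, and let $\ell$ be the least distance between atoms. The case of one atom is trivial. FlowEdit solves $\frac d{dt}D_t=(D_t-\Gamma_t(D_t))/t$ with $D_1=0$, where
$$\Gamma_t(D)=\mathbb E\big[\hat x_q\big((1-t)x+t\zeta+D,t\big)-\hat x_p\big((1-t)x+t\zeta,t\big)\big].$$
As $t\downarrow0$, both clean estimates converge boundedly to $x$. The convergence is uniform over $|D|\le\ell/4$ and over $q$ with $\max|\log(q/p)|\le1$. Hence $\Gamma_t\to0$ uniformly on this set. Choose $t_0$ such that $|\Gamma_t|\le\ell/8$ there for all $t\le t_0$ and all atoms $x$.

On $[t_0,1]$, the map $\Gamma_t$ is uniformly Lipschitz, and $|\Gamma_t(0)|\le C\max|\log(q/p)|$. For small $\delta_0$, Grönwall's inequality gives $|D_{t_0}|\le\ell/8$. For $t\le t_0$,
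$$D_t=\frac t{t_0}D_{t_0}+t\int_t^{t_0}\frac{\Gamma_u(D_u)}{u^2}\,du .$$
This is a convex combination, so $|D_t|$ stays at most $\ell/8$. Its weights concentrate near $u=0$ as $t\downarrow0$, so $D_t\to0$. ∎

### B.3 Proof of Proposition 2

On the line, the flow ODE preserves quantiles. Inversion therefore returns $Y=e^{1/n}X$, which proves the first claim.

Let $p^b$ be the dilation of $p$ by $b>0$, and let $(T_bB)_\gamma=bB_{\gamma/b^2}$. Since $M_{p^b}(o,\gamma)=bM_p(bo,b^2\gamma)$, uniqueness in (8) gives
$$\Psi_{p^b}(B)=b\,\Psi_p(T_bB).$$
The maps $T_b$ preserve Wiener measure and satisfy $T_bT_{b'}=T_{bb'}$. For $b\ne1$ they are ergodic, because they act as time shifts of the stationary Ornstein–Uhlenbeck process $e^{-u/2}B_{e^u}$.

The sign $f(B)$ of $\Psi_p(B)$ is not almost surely constant. By ergodicity,
$$c_0:=\Pr\big[f(B)\ne f(T_{\exp(1)}B)\big]>0 .$$
Write $T_{\exp(1)}$ as $n$ applications of $T_{\exp(1/n)}$. A union bound and invariance of Wiener measure give
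$$\Pr\big[f(B)\ne f(T_{\exp(1/n)}B)\big]\ge c_0/n .$$
On this event, $X=\Psi_p(B)$ and $Y=\Psi_q(B)$ have opposite signs, so $|Y-X|\ge2$. Hence $\mathbb E|Y-X|^2\ge4c_0/n$. ∎
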